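# Learning with Hidden States: the Price of the Horizon Is log log H

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tabular Markov decision processes can be learned from a number of episodes that does not depend on the horizon $H$. We determine what happens when the state is hidden. For every hidden Markov model with $S$ states and alphabet $\mathcal O$, maximum likelihood learns the law of a length-$H$ trajectory to total variation $\epsilon$ from $\mathrm{poly}(S,|\mathcal O|)(\log\log H+\log\frac1\epsilon)/\epsilon^2$ trajectories. No mixing, positivity or identifiability is assumed. This improves the classical $\log H$ exponentially, and $\log\log H/\epsilon^2$ trajectories are necessary already with two states. For control problems driven by a hidden Markov input, we obtain regret bounds with matching $\sqrt{K\log\log H}$ terms. If the agent can steer the hidden state, almost $H$ episodes can be necessary. The upper bounds rest on a new multiplicative stability theorem for products of positive matrices, which also yields an iterated logarithm bound for the likelihood ratio statistic.

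## 1 Introduction

Jiang and Agarwal (2018) asked whether a long horizon makes reinforcement learning harder when the total reward of an episode is at most one. For time-homogeneous tabular Markov decision processes (MDPs), Zhang, Ji and Du (2022) gave an efficient algorithm whose regret is polynomial in the numbers of states and actions and does not involve $H$ at all.

Their proof depends on seeing the state. It counts visits to each state, uses returns to a state as renewal times, and estimates transitions to relative accuracy. None of these tools is available when the state is hidden. Even for a hidden Markov model (HMM), which has no actions, the best assumption-free guarantee we know of comes from discretizing the $d$ parameters. It requires about $d\log H/\epsilon^2$ trajectories. This leaves a basic question.

> *When the state is hidden, how many more episodes does a longer horizon cost?*

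| Setting | Paper | Dependence of the number of episodes on $H$ |
|---|---|---|
| Observed state | Zhang, Ji and Du (2022) | none |
| Hidden state, not controlled | discretization | $O(\log H)$ |
| Hidden state, not controlled | **This work** | $\Theta(\log\log H)$ |
| Hidden state, controlled, revealing observations | Liu et al. (2022) | at most $\mathrm{poly}(H)$ |
| Hidden state, controlled, revealing observations | **This work** | $\Omega(H^\alpha)$ for every $\alpha<1$ |

*Table 1: The last row uses $\mathrm{polylog}(H)$ states and actions.*

### 1.1 Our Results

Let $\mathcal H_S$ be the class of all time-homogeneous HMMs with $S$ states and finite alphabet $\mathcal O$. For $K$ episodes, put

$$d=S(S+|\mathcal O|+1),\qquad \Gamma=S^2d^2\big(\log\log H+S\log(dK)\big).$$

The distance $\mathrm{TV}$ is total variation between laws of whole length-$H$ trajectories.

**Theorem 1.** *(a) Let $\hat P$ be a maximum likelihood estimate in $\mathcal H_S$ from $K$ independent trajectories of any $P\in\mathcal H_S$. With probability at least $1-\delta$,*

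$$\mathrm{TV}(\hat P,P)^2=O\Big(\frac{\Gamma+\log(1/\delta)}{K}\Big).$$

*(b) Let $S=|\mathcal O|=2$ and let $H$ exceed an absolute constant. Every estimator has $\mathbb E\,\mathrm{TV}(\hat P,P)^2=\Omega(\min\{1,\log\log H/K\})$ for some $P\in\mathcal H_S$.*

**Theorem 2.** *(a) In every control problem with a hidden Markov input (Section 2), Algorithm 1 has expected regret $O(\sqrt{\Gamma K})$.*

*(b) For $H$ above an absolute constant, there is such a problem with two states, two symbols and two actions whose minimax regret is $\Omega(\min\{K,\sqrt{K\log\log H}\})$.*

In Theorem 2 the actions do not affect the hidden state. This restriction cannot be dropped.

**Theorem 3.** *Fix $\alpha\in(0,1)$ and let $H$ be large. There is a family of time-homogeneous partially observable MDPs with at most $\log H$ states, $(\log H)^{O(1/(1-\alpha))}$ actions and total reward at most one, on which every algorithm has worst-case expected regret at least $K/4$ for $K\le H^\alpha$. Each observation equals the current state with probability $1/2$ and is a uniformly random state otherwise.*

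The proof of Theorem 1 also applies to a single infinite trajectory.

**Corollary 4.** *For every $P\in\mathcal H_S$, almost surely,*

$$\limsup_{n\to\infty}\frac1{\log\log n}\sup_{Q\in\mathcal H_S}\log\frac{Q(Y_1\cdots Y_n)}{P(Y_1\cdots Y_n)}=O(S^2d^2).$$

The true model here may have fewer than $S$ states. Hence, among orders up to a fixed bound, penalized likelihood almost surely stops overestimating the order whenever the penalty increments grow faster than $\log\log n$. This includes BIC.

These results have three limitations. They are statistical, and we make no claim about running time. The polynomial in $\Gamma$ is not optimized. The upper bounds contain a $\log K$ term that the lower bounds lack.

### 1.2 Related Work

**Dependence on the horizon.** Wang et al. (2020) and Zhang, Ji and Du (2021) reduced the dependence on $H$ in tabular MDPs to polylogarithmic. Li, Wang and Yang (2021) removed it at a cost exponential in $S$, and Zhang, Ji and Du (2022) made that cost polynomial. With $A$ actions, Zhou et al. (2026) obtain regret $\tilde O(\sqrt{SAK}+S^8A^3)$, while Chen (2026) shows that $O(\sqrt{SAK})$ is unattainable. All of these assume an observed state.

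**Hidden Markov models.** Sample bounds by discretization go back to Abe and Warmuth (1992). Spectral methods need rank conditions (Hsu, Kakade and Zhang, 2012). Han, Jiang and Wu (2024) study next-symbol prediction in Kullback–Leibler loss, a different problem in which a logarithmic factor is necessary.

Gassiat and Keribin (2000) showed that the likelihood ratio statistic of an overfitted HMM diverges, and our lower bound uses the same slowly switching alternatives. Gassiat and Boucheron (2003) control that statistic at order $\log n$, using penalties heavier than BIC. Gassiat and van Handel (2013) obtained the order $\log\log n$ for i.i.d. models, including mixtures.

**Partial observability.** Control with exogenous inputs is studied by Sinclair et al. (2023). For revealing observations, Liu et al. (2022) prove upper bounds polynomial in $H$, and Chen et al. (2023) prove lower bounds for step-dependent models. Theorem 3 is a time-homogeneous variant of the usual combination lock.

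**Comparison with Zhang, Ji and Du (2022).** Their multiplicative performance difference lemma says that relative errors in the transitions of a stationary policy do not accumulate in its value. Lemma 6 below plays this role for the matrix products that compute likelihoods. Relative errors do accumulate in such products, so rounding parameters separately fails. We construct cells of parameters adapted to the source of the data.

## 2 Preliminaries

**Notation.** Logarithms are natural, $S\ge2$ and $H\ge16$. For a matrix, $\|\cdot\|$ is the largest absolute row sum, $B[I,J]$ is a submatrix, and $B\circ e^z$ has entries $B(i,j)e^{z(i,j)}$. A *factor* of a word is a nonempty contiguous subword. A function on $\mathcal U\subset\mathbb R^d$ is *$(D,\xi)$-polynomial* if, everywhere on $\mathcal U$, it is within $\xi$ of one polynomial of degree at most $D$.

**Hidden Markov models.** An HMM draws $X_1\sim\mu$, $Y_t\sim\mathsf E(X_t,\cdot)$ and $X_{t+1}\sim\mathsf T(X_t,\cdot)$. Put $M_y(i,j)=\mathsf E(i,y)\mathsf T(i,j)$ and $M_w=M_{w_1}\cdots M_{w_n}$. The probability of a word $w$ is $\mu^\top M_w\mathbf 1$.

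**Control with a hidden Markov input.** In each episode, a fresh input $y\in\mathcal O^H$ is drawn from an unknown $P\in\mathcal H_S$. At step $h$ the agent chooses an action from a finite set and then sees $y_h$. The return is a known function of the inputs and actions, with values in $[0,1]$. Thus every history-dependent policy has value $V^\pi=\mathbb E_{y\sim P}R_\pi(y)$ for a known $R_\pi:\mathcal O^H\to[0,1]$. The regret is $\sum_{k\le K}(\max_\pi V^\pi-V^{\pi^k})$. Examples are inventory control and queueing under a hidden demand regime.

## 3 Technical Overview

**Source 1 of $\log H$: the size of a net.** Any net of $\mathcal H_S$ has $H^{\Omega(1)}$ elements, even for a single biased coin. We show that on the typical trajectories of one fixed HMM, only $\mathrm{polylog}(H)$ models can be told apart.

**Lemma 5 (Local cover).** *Let $P\in\mathcal H_S$ and $\beta,\delta\in(0,1/2]$. There are $\mathcal G\subseteq\mathcal O^H$ with $P(\mathcal G)\ge1-\delta$ and $Q_1,\dots,Q_{\mathcal N}\in\mathcal H_S$ with*

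$$\log\mathcal N=O\Big(S^2d^2\Big(\log\log\frac H{\beta\delta}+S\log d\Big)+d\log\frac1\beta\Big),$$

*such that every $Q\in\mathcal H_S$ has an index $l$ satisfying:*

1. *$Q(w)\le(1+\beta)Q_l(w)+\beta P(w)$ for every prefix $w$ of a word in $\mathcal G$;*
2. *$\sum_{y\in\mathcal G}|Q(y)-Q_l(y)|\le\beta$.*

**Source 2 of $\log H$: accumulation of errors.** A likelihood is a product of $H$ matrices, so it appears to depend on $\log H$ digits of each parameter. Lemma 5 follows from the next statement, which shows that about $\log\log H$ bits suffice for fixed $S$ and $d$.

Let $c_0$ be a large absolute constant, let $L\ge\max\{d,(2S)^{c_0S}\}$ be an integer, and put $G=e^L$.

**Lemma 6 (Multiplicative stability of products).** *Let $d\ge1$ be arbitrary, $\Theta\subset\mathbb R^d$, and $H,|\Theta|\le G$. For $y\in\mathcal O$ and $\theta\in\Theta$, let $M_y(\theta)\in[1/G,1]^{S\times S}$ have log-entries affine in $\theta$. Let $Y=Y_1\cdots Y_H$ come from any HMM with at most $S$ states, and let $\beta\in[1/G,1]$.*

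*There is a nonrandom partition of $\Theta$ into $\exp(O(S^2d^2\log L+d\log\frac1\beta))$ cells with the following property. With probability at least $1-1/G$, for all factors $w$ of $Y$ and all $i,j,i',j'$, the function*

$$\theta\mapsto\log\frac{M_w(\theta)(i,j)}{M_w(\theta)(i',j')}$$

*varies by at most $\beta$ on each cell.*

**Induction on the rank.** If products quickly became rank one, their logarithms would be sums of local terms, and hence close to polynomials of low degree. An arbitrary HMM need not forget its past quickly. We therefore cut the word into blocks whose matrices have approximate rank $r$, and merge blocks until the rank falls to $r-1$. There are $S$ rounds. Each multiplies the degree of the approximating polynomials by $L^4$.

**Positivity gives tracks.** While a stochastic product keeps rank $r$, it runs along $r$ nearly disjoint tracks. Only the relative weights of these tracks can accumulate, and their logarithms are sums of local terms. Positivity is essential here: powers of an unknown rotation would need order $H$ cells.

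**Restarts replace renewals.** We refine the cells so that, from each hidden state of the source, the track weights of two parameters in a cell stay together with probability $1/2$. Restarting whenever they separate shows that they stay close on every relevant factor.

The induction resembles the factorization forests of Simon (1990). The tracks are a quantitative form of the decomposition of inhomogeneous chains due to Blackwell (1945) and Sonin (1996). The restart argument is in the style of John and Nirenberg (1961).

## 4 Main Algorithm

The cells depend on the true model and appear only in the analysis.

**Algorithm 1 (Planning with the maximum likelihood model).** For $k=1,\dots,K$:

1. Choose $\hat P^k\in\arg\max_{Q\in\mathcal H_S}\prod_{i<k}Q(y^i)$.
2. Play $\pi^k\in\arg\max_\pi\mathbb E_{y\sim\hat P^k}R_\pi(y)$.
3. Record the input $y^k$.

## 5 Regret Analysis

**Proof of Theorem 1(a).** We use the bracketing argument of Wong and Shen (1995). Apply Lemma 5 with $\beta=1/(3K^2)$ and failure probability $\delta/(2K)$. Set

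$$U_l=((1+\beta)Q_l+\beta P)\mathbf 1_{\mathcal G},\qquad\rho_l=\sum_y\sqrt{P(y)U_l(y)}.$$

By Markov's inequality, with probability at least $1-\delta$ all samples lie in $\mathcal G$ and

$$\prod_k\sqrt{U_l(y^k)/P(y^k)}\le(2\mathcal N/\delta)\rho_l^K\quad\text{for all }l.$$

For the index $l$ of $\hat P$, the left side is at least one. Hence $\rho_l\ge1-\log(2\mathcal N/\delta)/K$. Also $U_l\ge\hat P$ on $\mathcal G$ and $\sum_{\mathcal G}(U_l-\hat P)\le3\beta$, so Cauchy–Schwarz gives $\rho_l\le\sum\sqrt{P\hat P}+1/K$. The claim follows from $\mathrm{TV}^2\le2(1-\sum\sqrt{P\hat P})$. ∎

**Proof of Theorem 2(a).** Episode $k+1$ has regret at most $2\,\mathrm{TV}(\hat P^{k+1},P)$. By Theorem 1(a) with $\delta=1/(k+1)$, its expectation is $O(\sqrt{\Gamma/k})$. Sum over $k$. ∎

**Proof of Corollary 4.** Apply Lemma 5 with $H=2^j$, $\beta=1/2$ and $\delta=j^{-2}$. Each $Q_l(Y_1\cdots Y_n)/P(Y_1\cdots Y_n)$ is a nonnegative supermartingale. By Ville's inequality and part 1 of the lemma, with probability at least $1-2j^{-2}$,

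$$\sup_{n\le2^j}\sup_Q\frac{Q(Y_1\cdots Y_n)}{P(Y_1\cdots Y_n)}\le2\mathcal Nj^2.$$

For large $j$ we have $\log\mathcal N=O(S^2d^2\log j)$. Apply the Borel–Cantelli lemma. ∎

Lemma 6 is proved in Appendices A–C, Lemma 5 in Appendix D, and the lower bounds in Appendix E.

## 6 Conclusion

Hiding the state ends horizon-free learning. The cost is $\log\log H$ when the hidden process evolves on its own, and it can be almost linear in $H$ when the agent steers it. We leave open the optimal polynomial in $S$ and $|\mathcal O|$, and the horizon dependence of controlled models whose size is fixed.

## Appendix A. Technical Lemmas

Throughout Appendices A–C, $L$ and $G$ are as in Lemma 6.

**Lemma 7 (Warren, 1968; see Goldberg and Jerrum, 1995).** *Any $q\ge1$ polynomials of degree at most $D\ge1$ on $\mathbb R^d$ take at most $(8eDq)^d$ sign patterns in $\{-,0,+\}^q$.*

**Lemma 8.** *Let $\Phi$ be holomorphic, real at real points, and bounded by one on a polydisc $\|z\|_\infty<\rho$ of any dimension. Let the coordinates of $z(\theta)$ be $(D,\xi)$-polynomial on $\mathcal U$, with $\|z(\theta)\|_\infty\le\rho/4$ and $\xi\le\rho/4$. Then $\Phi(z(\theta))$ is $(L^2D,\ 2\xi/\rho+2^{-L^2})$-polynomial.*

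*Proof.* Let $p$ be the vector of approximating polynomials, so $\|p\|_\infty\le\rho/2$ on $\mathcal U$. Cauchy's estimate gives $|\Phi(z)-\Phi(p)|\le2\xi/\rho$. Applied to $\lambda\mapsto\Phi(\lambda p)$, it also bounds the degree-$k$ homogeneous term of $\Phi$ at $p$ by $2^{-k}$. Truncate at degree $L^2$. ∎

The next proof combines the elliptical potential argument with the packing argument of Dudley (1978).

**Lemma 9.** *Let $\mathcal U\subset\mathbb R^d$ be finite and $\beta\in[G^{-2},1]$. For each $x\in[S]$, take a random finite list $p_1,p_2,\dots$ of polynomials of degree at most $D$, bounded by $G^2$ on $\mathcal U$.*

*Then $\mathcal U$ has a partition into $\exp(O(d^2\log(DL)+d\log\frac1\beta))$ cells, each with a center, such that the following holds. For every $x$ and every $\theta$ with center $\theta'$, with probability at least $1/2$,*

$$|p_t(\theta)-p_t(\theta')|\le\beta\quad\text{for all }t\text{ with }\max_{s\le t}|p_s(\theta')|\le L^2.$$

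*In particular, for a deterministic list bounded by $L^2$, every $p_t$ varies by at most $2\beta$ on each cell.*

*Proof.* The polynomials of degree at most $D$, restricted to $\mathcal U$, form a space of dimension $n\le(D+1)^d$. Choose $n$ points maximizing the absolute determinant of the evaluation matrix, and let $v(p)$ be the vector of values of $p$ there. Cramer's rule gives $\sup_{\mathcal U}|p|\le\sqrt n\|v(p)\|_2$.

Put $\lambda=\beta/(4\sqrt n)$ and scan the list, starting from $W=\lambda^2I$. If $v(p_t)^\top W^{-1}v(p_t)>1$, call $p_t$ a *key* and add $v(p_t)v(p_t)^\top$ to $W$. Each key at least doubles $\det W$. After $k$ keys, $2^k\le(1+knG^4/\lambda^2)^n$. So there are at most $m=O(n(L+\log n))$ keys.

Every $v(p_t)$ equals $\sum_s\alpha_sv(p_s)+\lambda b$, where $s\le t$ ranges over keys and $\|\alpha\|_2^2+\|b\|_2^2\le1$. Thus $p_t$ is within $\beta/4$ of $\sum_s\alpha_sp_s$ on $\mathcal U$.

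The *signature* of $\theta$ lists the signs of $p_s(\theta)-g$, over all keys and all $g$ in a grid of mesh $\beta/(2m)$ on $[-2L^2,2L^2]$. It uses $q=O(m^2L^2/\beta)$ polynomials. If $\theta$ and $\theta'$ have equal signatures, each key with $|p_s(\theta')|\le L^2$ differs between them by at most $\beta/(2m)$. This implies the required inequality.

Take a maximal set of centers such that any two have different signatures with probability greater than $1/2$ for some $x$. By maximality, each $\theta$ can be assigned to a suitable center.

Suppose there are $\mathcal N\ge2$ centers, and draw $k=\lceil2\log_2\mathcal N\rceil$ independent lists for each $x$. Since $\binom{\mathcal N}22^{-k}<1$, some outcome gives all centers distinct joint signatures. Lemma 7 yields $\mathcal N\le(8eDSkq)^d$. Hence $\log\mathcal N=O(d\log(dDSq))$, which is the stated bound. ∎

## Appendix B. A Structural Lemma for Stochastic Products

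Fix $1\le r\le S$. Below, $I$, $J$ and $I'$ are $r$-subsets of $[S]$. Define

$$\Delta_r(T)=\max_I\sum_J|\det T[I,J]|.$$

We use three facts from linear algebra.

- **(F1)** $\Delta_r$ is submultiplicative, by Cauchy–Binet.
- **(F2)** $\sum_J|\det T[I,J]|\le\prod_{i\in I}\|T(i,\cdot)\|_1$. So if $T$ is stochastic, its minors are at most one in absolute value. By multilinearity, a perturbation of norm $\beta$ changes them, and $\Delta_r(T)$, by at most $(1+\beta)^r-1$.
- **(F3)** If $\operatorname{rank}T\le r$, then $\det T[I,J]$ is a function of $I$ times a function of $J$. If also $T[I,J]$ is invertible, then $T=T[\,\cdot\,,J]\,T[I,J]^{-1}\,T[I,\cdot\,]$.

Call a stochastic matrix *separating* if $\Delta_r(T)>1-L^{-2}$.

**Tracks.** Let $B_1,\dots,B_n$ be positive matrices of rank at most $r$. For $1\le t<n$, choose an *anchor* $J_t$ maximizing

$$J\mapsto|\det B_t[I,J]\,\det B_{t+1}[J,I']|$$

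simultaneously for all $I,I'$. Such a set exists by (F3). Match $J_{t-1}$ to $J_t$ by a bijection maximizing the product of the corresponding entries of $B_t$. This produces $r$ *tracks* $j_t(c)$, indexed by colors $c\in[r]$. We order $J_t$ by color.

The same choices remain valid after any rescaling $B_t\mapsto\lambda_t\operatorname{diag}(h_{t-1})^{-1}B_t\operatorname{diag}(h_t)$ with positive scalars $\lambda_t$ and positive vectors $h_t$.

**Lemma 10.** *Let $n\ge4$, and let $T_1,\dots,T_n$ be positive stochastic matrices of rank at most $r$ whose product is separating. Write $T_t(z)=T_t\circ e^{z_t}$. Take the tracks of any sequence $T_t(z^\circ)$ of rank at most $r$, with $z^\circ$ real and $\|z^\circ\|_\infty\le L^{-8}$. Define*

$$C_t(z)=T_t(z)[J_{t-1},J_t],\qquad N_t(z)=(T_t(z)T_{t+1}(z))[J_{t-1},J_{t+1}],$$

*and, for $2\le t\le n-2$,*

$$\lambda_{t,c}(z)=\frac{N_t(z)(c,c)}{C_{t+1}(z)(c,c)},\qquad\phi_{t,c}(z)=\log\frac{\lambda_{t,c}(z)}{\lambda_{t,c}(0)},\qquad u_{t,c}(z)=\sum_{s=2}^t\big(\phi_{s,c}(z)-\phi_{s,1}(z)\big).$$

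*(a) For each $c$, $\sum_t|\log\lambda_{t,c}(0)|\le1$.*

*(b) There is a holomorphic matrix function $\Psi$ of independent variables $(z,u)$ on the polydisc of radius $1/10$, real at real points, with $\|\Psi\|\le L$. It satisfies*

$$T_1(z)\cdots T_n(z)=\exp\Big(\sum_t\phi_{t,1}(z)\Big)\Psi(z,u(z))$$

*whenever $(z,u(z))$ lies in that polydisc and all $T_t(z)$ have rank at most $r$.*

*Proof.* Write $O_S(\cdot)$ for a bound up to a factor $(2S)^{O(S)}$ that does not depend on $c_0$. By the choice of $c_0$, terms $O_S(1/L)$ are smaller than all the fixed quantities below.

**Step 1: colors.** Let $\nu_1,\dots,\nu_r$ be rows of $T_1\cdots T_n$ attaining $\Delta_r$. Determinants are bounded by permanents, so independent draws from these rows are distinct with probability greater than $1-L^{-2}$.

Give each terminal state $v$ a color $c$ maximizing $\nu_c(v)$. If $v$ does not have color $c$, then $\nu_c(v)^2\le L^{-2}$. So $\nu_c$ gives mass at least $1-S/L$ to color $c$.

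Let $a_t(v,c)$ be the probability that the chain, from state $v$ at time $t$, ends in color $c$. Put

$$m_t(c)=\max_va_t(v,c),\quad g_t(v,c)=m_t(c)-a_t(v,c),\quad\epsilon_t=\sum_c\big(m_t(c)-m_{t-1}(c)\big).$$

Each $m_t(c)$ is nondecreasing in $t$ and at least $1-S/L$. Hence $\sum_t\epsilon_t\le S^2/L$. Since $a_{t-1}=T_ta_t$,

$$\sum_vT_t(i,v)\,g_t(v,c)\le g_{t-1}(i,c)+\epsilon_t.\tag{1}$$

Call a tuple $(v_c)_{c\le r}$ *$\alpha$-pure* at time $t$ if $g_t(v_c,c)\le\alpha$ for all $c$. If $g_t(v,c')\le1/4$, then $g_t(v,c)\ge1/2$ for $c\ne c'$. So, for an $\alpha$-pure tuple $(i_c)$ at time $t-1$, inequality (1) gives:

- **(P1)** If $T_t(i_c,v_c)\ge\gamma$ for all $c$, then $(v_c)$ is $(\alpha+\epsilon_t)/\gamma$-pure.
- **(P2)** If $(v_c)$ is $1/4$-pure, then $T_t(i_c,v_{c'})\le2(\alpha+\epsilon_t)$ for $c\ne c'$.

The same holds for $T_tT_{t+1}$, with $\epsilon_t+\epsilon_{t+1}$ in place of $\epsilon_t$.

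**Step 2: anchors are pure.** Fix $1\le t<n$, and let $I_t^-$ be a $0$-pure tuple at time $t-1$. Follow the likeliest transition from each of its states to get a tuple $J$, and once more to get $I_t^+$.

By (P1) and (P2), the matrices $T_t[I_t^-,J]$ and $T_{t+1}[J,I_t^+]$ have diagonal entries at least $1/S$ and off-diagonal entries $O_S(1/L)$. The product of their determinants is therefore at least $S^{-2S}/4$. Maximality of the anchor at $z^\circ$, together with (F2), gives

$$|\det T_t[I_t^-,J_t]|\ge S^{-2S}/8,\qquad|\det T_{t+1}[J_t,I_t^+]|\ge S^{-2S}/8.\tag{2}$$

Let $\gamma=S^{-4S}/128$. By the first inequality, some bijection from $I_t^-$ to $J_t$ uses only entries at least $\gamma$. By (P1), $J_t$ is $\epsilon_t/\gamma$-pure in the resulting order. We use that order for now.

**Step 3: tracks follow colors.** Put $\epsilon'_t=\epsilon_{t-1}+\epsilon_t+\epsilon_{t+1}$. By (P2), the off-diagonal entries of $C_t(0)$, $C_{t+1}(0)$ and $N_t(0)$ are $O_S(\epsilon'_t)$. For $2\le t<n$, (F3) and (2) give

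$$|\det C_t(0)|\ge|\det T_t[I_t^-,J_t]|\cdot|\det T_t[J_{t-1},I_{t-1}^+]|\ge2\gamma.$$

So the diagonal product of $C_t(0)$ is at least $\gamma$, while every other bijection has weight $O_S(1/L)$. The diagonal remains the heaviest bijection at $z^\circ$. Thus the order of Step 2 is the order of the tracks, after one renaming of the colors. Also, the diagonal entries of $C_t(0)$ are at least $\gamma$, and those of $N_t(0)$ are at least $\gamma^2$.

For complex $\|z\|_\infty<1/10$, each entry of $C_t(z)$ and $N_t(z)$ is its value at zero times a number within $1/4$ of one. Hence $C_t(z)$ is invertible with $\|C_t(z)^{-1}\|=O_S(1)$, each $\phi_{t,c}$ is holomorphic and bounded by one, and

$$A_t(z):=N_t(z)C_{t+1}(z)^{-1}=\operatorname{diag}(\lambda_{t,c}(z))+O_S(\epsilon'_t).\tag{3}$$

**Step 4: proof of (a).** At $z=0$, (F3) gives $a_t=T_{t+1}[\,\cdot\,,J_{t+1}]\,C_{t+1}^{-1}\,a_t[J_t,\cdot\,]$. Therefore

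$$a_{t-1}[J_{t-1},\cdot\,]=A_t(0)\,a_t[J_t,\cdot\,].$$

By Step 2, the $(c,c)$ entries of both $a$-matrices equal $m_t(c)+O_S(\epsilon'_t)$. With (3), this yields $\lambda_{t,c}(0)=1+O_S(\epsilon'_t)$. Summing over $t$ proves (a).

**Step 5: proof of (b).** We can now write $A_t(z)=\operatorname{diag}(e^{\phi_{t,c}(z)})\hat A_t(z)$, with $\hat A_t(z)=I+O_S(\epsilon'_t)$. Let $U_t=\operatorname{diag}(e^{u_{t,c}})$. Suppressing the argument $z$, define

$$\Psi(z,u)=T_1\,T_2[\,\cdot\,,J_2]\,C_2^{-1}\Big(\prod_{t=2}^{n-2}U_t\hat A_tU_t^{-1}\Big)U_{n-2}\,T_{n-1}[J_{n-2},\cdot\,]\,T_n.$$

The middle product has norm at most $\exp(O_S(1/L))\le2$, so $\|\Psi\|=O_S(1)\le L$. When all ranks are at most $r$, (F3) gives

$$T_2\cdots T_{n-1}=T_2[\,\cdot\,,J_2]\,C_2^{-1}A_2\cdots A_{n-2}\,T_{n-1}[J_{n-2},\cdot\,].$$

At $u=u(z)$ we have $A_t=e^{\phi_{t,1}}U_{t-1}^{-1}U_t\hat A_t$, with $U_1=I$. Substituting proves (b). ∎

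## Appendix C. Proof of Lemma 6

Products of the $M_y(\theta)$ have all entries within a factor $G^2$ of one another, as one sees from their first and last factors. All words below have length at most $H$. Put

$$D_r=L^{4(S-r)},\qquad\xi_r=G^{-2r-3}.$$

Each cell will carry a prefix-free set of words called *blocks*. A nonempty word is *short* if none of its proper prefixes is a block. A short word $w$ is *$r$-good* on the cell if:

- **(G1)** every $\log M_w(\theta)(i,j)$ is $(D_r,\xi_r)$-polynomial on the cell;
- **(G2)** if $w$ is a block, then for each $\theta$ in the cell some positive matrix of rank at most $r$ has log-entries within $\xi_r$ of those of $M_w(\theta)$.

**Lemma 11.** *For each $r=S,\dots,0$, there are a nonrandom partition of $\Theta$ into $\exp(O((S-r)Sd^2\log L))$ cells and nonrandom sets of blocks with the following property. With probability at least $1-(S-r)G^{-3}$, on every cell, every short factor of $Y$ is $r$-good. For $r=0$ there are no blocks.*

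To deduce Lemma 6, take $r=0$. On each cell, list polynomial approximations of the log-ratios of entries of all $0$-good words. They have error at most $2G^{-3}$ and are bounded by $2L+1$. Apply Lemma 9 to this deterministic list with tolerance $\beta/4$.

*Proof of Lemma 11.* For $r=S$, use one cell and let the blocks be the letters. We pass from $r$ to $r-1$, writing $D=D_r$, $\xi=\xi_r$ and $\eta=L^{-8}$.

**Step 1: surrogates and a first refinement.** For each short word $w$, fix a matrix function $B_w(\theta)$ on the cell. Use the matrix from (G2) for a good block, $M_w(\theta)$ for any other good word, and the all-ones matrix for a word that is not good.

Every $B_w$ is positive, has entries within a factor $G^3$, and has $(D,2\xi)$-polynomial log-entries. For blocks, it has rank at most $r$.

Apply Lemma 9, with tolerance $\eta/4$, to the approximations of all $\log(B_w(i,j)/B_w(1,1))$. On each resulting cell $\mathcal U$, for any fixed $\theta'\in\mathcal U$,

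$$B_w(\theta)=e^{\ell_w(\theta)}B_w(\theta')\circ e^{z_w(\theta)},\qquad\|z_w(\theta)\|_\infty\le\eta,\tag{4}$$

where $\ell_w$ and the entries of $z_w$ are $(D,4\xi)$-polynomial.

**Step 2: track weights and a second refinement.** Fix $\theta^\circ\in\mathcal U$. For consecutive blocks $b_1,b_2,\dots$, write $B_t=B_{b_t}$ and take the tracks of the matrices $B_t(\theta^\circ)$. Break ties by a fixed rule that ignores colors. For $t\ge2$, define

$$f_{t,c}=\log\frac{(B_tB_{t+1})(j_{t-1}(c),j_{t+1}(c))}{B_{t+1}(j_t(c),j_{t+1}(c))},\qquad F_t^{c,c'}=\sum_{s=2}^t(f_{s,c}-f_{s,c'}).$$

Set $F_1=0$, and let $|F_t|$ denote the maximum absolute value over $c,c'$.

Up to the names of the colors, the increment $f_{t,c}-f_{t,c'}$ depends only on $b_{t-1},\dots,b_{t+2}$. It is bounded by $9L$, and by (4) it varies by at most $6\eta$ on $\mathcal U$. It is a constant plus a bounded holomorphic function of the $z$-variables on the polydisc of radius $1/10$. By Lemma 8, each $F_t^{c,c'}$ is therefore $(L^2D,O(H\xi))$-polynomial.

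Say that a word *drifts* for $(\theta',\theta)$ if it has a prefix $b_1\cdots b_{t+2}$ with

$$\max_{s\le t}|F_s(\theta')|\le L^2/2\quad\text{and}\quad|F_t(\theta)-F_t(\theta')|>\eta.$$

For each hidden state $x$ of the source, generate a word of length $H$ from $x$, and list the approximations of the $F_t^{c,c'}$ by increasing $t$. Apply Lemma 9 with tolerance $\eta/4$. This gives the new cells. For every $\theta$ with center $\theta'$, a word generated from any hidden state drifts with probability at most $1/2$.

The two refinements multiply the number of cells by $\exp(O(Sd^2\log L))$.

**Step 3: restarts.** Fix $\theta$ and a starting position in $Y$. From there, repeatedly cut off the shortest drifting word. The cut positions are stopping times, so the strong Markov property bounds the probability of $8L$ cuts by $2^{-8L}$. There are at most $G^2$ choices of $\theta$ and starting position. With probability at least $1-G^{-3}$, all of them have fewer than $8L$ cuts.

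On this event, let $b_1\cdots b_n$ be any factor of $Y$ made of blocks. We claim that

$$\max_{t\le n-2}|F_t(\theta')|\le L^2/4\quad\Longrightarrow\quad\max_{t\le n-2}|F_t(\theta)-F_t(\theta')|\le200L\eta.\tag{5}$$

The cuts fall at block boundaries. Consider a stage between cuts, with blocks $b_{a+1},\dots,b_{a'}$. Its own partial sums are $F_t-F_{a+1}$, which at $\theta'$ are bounded by $L^2/2$ for $t\le n-2$.

By minimality of the stage, these sums differ between $\theta$ and $\theta'$ by at most $\eta$ for $t\le\min\{a'-3,n-2\}$. The stage has at most four other increments, each contributing at most $6\eta$. So each stage contributes at most $25\eta$, and the same bound holds for the unfinished last stage. This proves (5).

From now on, assume this event and the event for level $r$.

**Step 4: the new blocks.** Fix a new cell with center $\theta'$. Given a sequence $b_1,\dots,b_n$ and a nonzero vector $h_n\ge0$, put

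$$h_{t-1}=B_t(\theta')h_t,\qquad T_t=\operatorname{diag}(h_{t-1})^{-1}B_t(\theta')\operatorname{diag}(h_t).$$

Each $T_t$ is stochastic. Call a positive vector *balanced* if its entries are within a factor $G^3$. Every $h_t$ with $t<n$ is balanced.

Scan the sequence from the left. Close the current interval as soon as the product of its $T_t$ is not separating, and start a new interval.

Call a concatenation of old blocks *complete* if, for some balanced $h_n$, the scan closes at least $L^4$ intervals. The new blocks are the complete words with no complete proper prefix. For $r=1$, every stochastic matrix is separating, so there are no new blocks.

**Step 5: pieces.** A *piece* is a single $b_t$ or an interval of old blocks with separating product. Each closed interval consists of at most two pieces. Let $T_t^\theta$ be defined like $T_t$, with $B_t(\theta)$ in place of $B_t(\theta')$ and the same vectors $h_t$.

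We claim that every piece occurring in $Y$ has a representation

$$\prod_tT_t^\theta=e^{s(\theta)}\Psi(v(\theta))\tag{6}$$

on the new cell, with these properties:

- $s$ and the coordinates of $v$ are $(L^2D,O(H\xi))$-polynomial, and $\|v(\theta)\|_\infty\le L^{-6}/4$;
- $\Psi$ is holomorphic on the polydisc of radius $1/10$, with $\Psi(0)=\prod_tT_t$ and $\|\Psi(v)-\Psi(0)\|\le20L\|v\|_\infty$.

For at most three factors, this follows directly from (4).

For a longer piece, renumber its blocks from one and apply Lemma 10. Its hypothesis on the tracks holds by (4) at $\theta^\circ$. We have

$$f_{t,c}(\theta')=\log\lambda_{t,c}(0)+\log h_{t-1}(j_{t-1}(c))-\log h_t(j_t(c)).$$

The $h$-terms telescope, so Lemma 10(a) gives $|F_t(\theta')|\le6L+2\le L^2/4$. Moreover,

$$u_{t,c}(z(\theta))=F_t^{c,1}(\theta)-F_t^{c,1}(\theta'),$$

which by (5) is at most $200L\eta\le L^{-6}/4$ in absolute value. Take $v=(z,u)$ and $s=\sum_t\ell_{b_t}+\sum_t\phi_{t,1}$ in Lemma 10(b). Lemma 8 gives the polynomial approximations. The Lipschitz bound follows from $\|\Psi\|\le L$ and the Schwarz lemma.

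We will multiply at most $2L^4$ pieces. Let $\Phi$ be the product of their functions $\Psi$. Then $\Phi(0)$ is stochastic, and on the polydisc of radius $L^{-6}$,

$$\|\Phi(v)-\Phi(0)\|\le(1+20L^{-5})^{2L^4}-1\le1/4.\tag{7}$$

**Step 6: property (G1).** Let $w$ be a factor of $Y$ that is short for the new blocks. Write $w=b_1\cdots b_n$, where $b_1,\dots,b_{n-1}$ are old blocks and $b_n$ is short in the old sense. All are $r$-good, so the log-entries of $M_w$ and $B_1\cdots B_n$ differ by at most $H\xi$.

Fix $j$ and take $h_n=e_j$. Then $h_{n-1}$ is balanced and $b_1\cdots b_{n-1}$ is not complete. The scan therefore splits $w$ into at most $2L^4$ pieces, with $b_n$ as a piece of its own.

Here $\Phi(0)(i,j)=1$ for every $i$. By (7), $\log\Phi(v)(i,j)$ is holomorphic and bounded by one. By (6),

$$\log(B_1\cdots B_n)(\theta)(i,j)=\log h_0(i)+\sum_{\text{pieces}}s(\theta)+\log\Phi(v(\theta))(i,j).$$

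Lemma 8 with $\rho=L^{-6}$ shows that $\log M_w(i,j)$ is $(L^4D,O(L^6H\xi))$-polynomial. The error is at most $G^2\xi=\xi_{r-1}$.

**Step 7: property (G2).** Let $w=b_1\cdots b_n$ be a new block occurring in $Y$, and take a balanced $h_n$ witnessing completeness. By minimality, the scan splits $w$ into exactly $L^4$ closed intervals.

On each interval, the product of the functions $\Psi(v(\theta))$ is within $L^{-4}$ of a non-separating stochastic matrix. Write $\Phi=\Phi(v(\theta))$. Then (F1) and (F2) give

$$\Delta_r(\Phi)\le(1-L^{-2}/2)^{L^4}\le e^{-L^2/2}.$$

The product of the $r$ largest singular values is the spectral norm of the matrix of $r\times r$ minors. So the $r$-th singular value satisfies

$$\sigma_r(\Phi)\le\big(2^S\Delta_r(\Phi)\big)^{1/r}\le e^{-L^2/(3S)}.$$

The matrix $\Phi$ is a scalar multiple of $\operatorname{diag}(h_0)^{-1}(B_1\cdots B_n)(\theta)\operatorname{diag}(h_n)$, so its entries are within a factor $G^{12}$. By (7), they are all at least $G^{-13}$.

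The best approximation of $\Phi$ of rank at most $r-1$ therefore has entrywise relative error at most $G^{13}e^{-L^2/(3S)}\le\xi/2$. Undoing the scaling gives (G2), with error at most $(H+1)\xi\le\xi_{r-1}$. ∎

## Appendix D. Proof of Lemma 5

Lemma 6 controls ratios within one matrix. To control ratios between two models, we place both in the same matrix. Let $b=\beta/20$ and $m=\lceil6Hd/b\rceil$.

**Rounding.** Replace each of the $d$ probabilities $q$ of an HMM by the smallest $e^{-i/m}\ge\max\{q,1/m\}$, with $i$ a nonnegative integer. The logarithms of these numbers form a vector $\theta$ in a set $\Theta$ of size at most $m^{2d}$.

The matrices $M_y(\theta)$ have entries in $[m^{-2},1]$ and log-entries linear in $\theta$. Let $\bar Q_\theta(w)=\mu(\theta)^\top M_w(\theta)\mathbf 1$, and let $Q_\theta\in\mathcal H_S$ be obtained by normalizing the rounded vectors. Each such vector has sum in $[1,e^{2d/m}]$. So if $Q$ rounds to $\theta$, then on words of length at most $H$,

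$$Q\le\bar Q_\theta,\qquad Q_\theta\le\bar Q_\theta\le e^bQ_\theta.\tag{8}$$

Let $\theta_0$ be the rounding of $P$. Put $p_w=\max_{i,j}M_w(\theta_0)(i,j)$, with $p_\emptyset=1$. The entries of a nonempty product are within a factor $m^4$. Hence $p_up_v\le m^{10}p_{uyv}$ for all words $u,v$ and every letter $y$.

**A crude bound.** Let $P_I$ be the law of the factor of $Y$ on an interval $I$. Then

$$P_I(w)\le Sp_w,\qquad\mathbb E_{w\sim P_I}\sum_{i,j}\frac{M_w(\theta)(i,j)}{P_I(w)}\le2S.$$

Put $R=4S^2H^2|\Theta|/\delta$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,

$$M_w(\theta)(i,j)\le Rp_w\ \text{ for all }\theta,i,j\text{ and all factors }w,\qquad p_w\le RP(w)\ \text{ for all prefixes }w.\tag{9}$$

**Coupling the models.** Let $\zeta=b/(2SRm^4)$ and $\kappa=\zeta/(2HS^2R^2m^{10})$, and set

$$\hat M_y(\theta)=\begin{pmatrix}M_y(\theta)&\kappa\mathbf 1\mathbf 1^\top\\ \kappa\mathbf 1\mathbf 1^\top&M_y(\theta_0)\end{pmatrix}.$$

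Expand an entry of $\hat M_w(\theta)$ over paths. On (9), the paths that switch halves exactly $k$ times contribute at most $(\kappa HS^2m^{10})^kR^{k+1}p_w$. The sum over $k\ge1$ is at most $\zeta p_w$.

So the upper left block exceeds $M_w(\theta)$ by at most $\zeta p_w$ entrywise. The lower right block lies between $M_w(\theta_0)$ and $e^bM_w(\theta_0)$.

Apply Lemma 6 to $\hat M$, with $2S$ states and tolerance $b$. Choose $L$ so that also $G\ge\max\{1/\kappa,2/\delta,1/b\}$. This is possible with

$$\log L=O\Big(S\log d+\log\log\frac H{\beta\delta}\Big).$$

Split the cells further so that each $\log\mu_i(\theta)$ varies by at most $b$. This multiplies their number by at most $(1+b^{-1}\log m)^S$.

Let $\mathcal G$ be the intersection of (9) with the event of Lemma 6. For $\theta,\theta'$ in one cell, compare each upper left entry with a fixed lower right entry. Then multiply by the initial weights and sum. For every prefix $w$ of a word in $\mathcal G$, this gives

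$$\bar Q_\theta(w)\le e^{3b}\big(\bar Q_{\theta'}(w)+2S\zeta p_w\big)\le e^{3b}\big(\bar Q_{\theta'}(w)+bP(w)\big).\tag{10}$$

Choose one $\theta_l$ in each cell and put $Q_l=Q_{\theta_l}$. Part 1 follows from (8) and (10). Using (10) in both directions, each of $\sum_{\mathcal G}(Q-Q_l)_+$ and $\sum_{\mathcal G}(Q_l-Q)_+$ is at most $e^{4b}-1+be^{3b}\le7b$. This proves part 2. ∎

## Appendix E. Proofs of the Lower Bounds

### E.1 Theorems 1(b) and 2(b)

**The models.** Let $m$ be the largest power of two with $1000^m\le H/4$. Then $m=\Theta(\log H)$, and we may assume $m\ge16$. Put $n=\lceil H/2\rceil$ and

$$\tau_j=1000^j,\qquad\rho_j=e^{-1/\tau_j},\qquad\epsilon^2=\min\Big\{\frac1{900},\frac{\log m}{120K}\Big\}.$$

For $j\in[m]$, the model $P_j$ has a stationary symmetric hidden chain on $\{\pm1\}$ with $\mathbb EX_tX_{t+1}=\rho_j$. It emits $y\in\{\pm1\}$ with probability $(1+b_jX_ty)/2$.

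To choose $b_j$, let $s_n(\rho)=\sum_{l=1}^{n-1}(n-l)\rho^l$. For $j\le k$,

$$s_n(\rho_j^2)\ge\frac{n\tau_j}{2e^2},\qquad s_n(\rho_j\rho_k)\le n\tau_j.\tag{11}$$

Set $b_j^4=\epsilon^2/s_n(\rho_j^2)\le1$.

**Information.** Norms and inner products below refer to the uniform law $U$. The density of $P_j$ is $\mathbb E_X\prod_t(1+b_jX_ty_t)$. Its Fourier coefficients vanish on odd sets. On $t_1<\dots<t_{2l}$, the coefficient is $\prod_{i\le l}b_j^2\rho_j^{t_{2i}-t_{2i-1}}$.

Thus, if the degree-two part has squared norm $v$, the degree-$2l$ part has squared norm at most $v^l/l!$. On the whole trajectory, $v\le b_j^4H\tau_j\le30\epsilon^2$. Therefore

$$\mathrm{KL}(P_j\|U)\le\log\big(1+\chi^2(P_j\|U)\big)\le30\epsilon^2.$$

Let $j$ be uniform. By Fano's inequality, any guess of $j$ from at most $K$ trajectories is wrong with probability at least $1/2$.

**Separation.** On the last $n$ symbols, the density is $1+\epsilon g_j+r_j$. Here $g_j$ is homogeneous of degree two, $\|g_j\|_2=1$, and $\|r_j\|_2\le\epsilon^2$. By (11), $\langle g_j,g_k\rangle\le2e^2/\sqrt{1000}<1/2$ for $j\ne k$.

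Let $\psi_k$ be $g_k$ clipped to $[-100,100]$ and then centered under $U$. Bonami's lemma states that $\mathbb Eg^4\le9^l(\mathbb Eg^2)^2$ for $g$ of degree $l$ (O'Donnell, 2014, Chapter 9). Hence $\|\psi_k-g_k\|_2\le0.09$. Also $\|\psi_k\|_2\le1$ and $|\psi_k|\le101$. For $k\ne j$, it follows that

$$\mathbb E_{P_j}(\psi_j-\psi_k)\ge0.32\epsilon-2\epsilon^2\ge\epsilon/4.\tag{12}$$

Using (12) for both orders of $j$ and $k$ gives $\mathrm{TV}(P_j,P_k)=\Omega(\epsilon)$. Guessing the model nearest to $\hat P$ now proves Theorem 1(b).

For Theorem 2(b), let the first $\log_2m$ binary actions spell an index $k$, and let the return be $1/2+\psi_k/202$. Each $\psi_k$ is invariant under a global sign flip. So the joint law of $(\psi_k)_k$ does not depend on the hidden state at the start of the last $n$ steps, and $(\psi_k)_k$ is independent of all earlier symbols. By (12), every wrong index costs $\Omega(\epsilon)$ in expectation. The expected regret is therefore $\Omega(K\epsilon)$. ∎

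### E.2 Theorem 3

**The models.** Let $\beta=(1-\alpha)/4$, and let $n$ be the largest integer with $(n+4)^n\le H^\beta$. Put $A=\lceil H^{1/n}\rceil$ and $p=(n+1)/H$. Then $A=(\log H)^{O(1/\beta)}$.

The $S=n+3$ states are $0,1,\dots,n$, a goal and a sink. The actions are $\star$ and $1,\dots,A$. Episodes start at $0$. For an unknown word $a^*\in[A]^n$, the dynamics are as follows.

- At $0$, action $\star$ moves to $1$ with probability $p$. Otherwise the state stays at $0$.
- At $i\in[n]$, action $a_i^*$ moves to $i+1$, where $n+1$ is the goal. Any other action returns to $0$.
- The goal pays one and moves to the absorbing sink.

Repeating $\star a^*$ has value $1-e^{-1}-o(1)\ge1/2$.

**The lock is hard to detect.** Fix an algorithm. Let $\mathbb Q_{a^*}$ be the law of the interaction when opening the lock returns to $0$ instead of entering the goal. It agrees with the true interaction until the first opening. Let $\mathbb Q_0$ be the law when the state is always $0$.

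Emission probabilities differ by a factor of at most $S+1$. Compare a path currently in state $i$ with the path that stayed at $0$ for the last $i$ steps. Given any observed history, this bounds the probability under $\mathbb Q_{a^*}$ of being outside state $0$ by

$$\sum_{i\le n}p(1-p)^{-i}(S+1)^i\le\zeta:=4(n+1)H^{\beta-1}.$$

Each predictive distribution is therefore within $\chi^2$-divergence $S\zeta^2$ of its counterpart under $\mathbb Q_0$. For $K\le H^\alpha$, the observed histories satisfy

$$\mathrm{KL}(\mathbb Q_{a^*}\|\mathbb Q_0)\le KHS\zeta^2=o(1).$$

**The lock stays closed.** Let $Z$ count the occurrences of $a^*$ as $n$ consecutive actions. Since $A^n\ge H$, some $a^*$ has $\mathbb E_{\mathbb Q_0}Z\le K$. Markov's and Pinsker's inequalities give $\mathbb Q_{a^*}(Z>10K)\le1/5$.

Each occurrence opens the lock with conditional probability at most $\zeta$. So the probability that the lock is ever opened is at most $1/5+10K\zeta\le1/4$. The algorithm earns at most $K/4$ in expectation, and its regret is at least $K/4$. ∎
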